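\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Perfect capture of single photons with bounded wavepackets by repeated lossless passes through one arbitrarily weakly coupled qubit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the largest probability with which a passive device with bounded tunable couplings can absorb a single photon that is returned to it a given number of times through delay lines. One qubit attains the optimum. With lossless lines, every bounded wavepacket can be absorbed perfectly in finitely many passes, however small the maximal coupling rate $\kappa>0$ and the delay $\tau>0$ are, and no unbounded wavepacket can. As $\kappa\to0$, the least number of equally spaced passes is asymptotic to $\kappa^{-1/2}$ times an explicit functional of the wavepacket. We also construct an $n$-mode device that perfectly absorbs every photon in a given $n$-dimensional space of bounded wavepackets that fit within one delay, using a number of passes that is asymptotically within a factor $\pi/2$ of the minimum.
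\end{abstract}

\section{Introduction}

A node of a quantum network has to convert incoming photons into stationary excitations \cite{CZKM97,Kimb08}. One way of doing so is to modulate the coupling between the node and the field, so that the light leaking out of the node cancels the light reflected from it \cite{ANK11,YJ14}. Suitable tunable couplers exist in superconducting circuits \cite{Yin13}.

Nurdin, James and Yamamoto \cite{NJY16} showed that a qubit absorbs a photon with wavepacket $\xi\in L^2(\mathbb R_+)$ with probability one if its coupling parameter is
\begin{equation}
\gamma(t)=-\xi(t)\Big/\sqrt{\textstyle\int_0^t|\xi(s)|^2ds}. \label{eq:njy}
\end{equation}
This function is singular at the onset of the pulse, and they pointed out that the absorber therefore cannot be realized faithfully. Under a bound $|\gamma|^2\le\kappa$, Chatterjee, Soh and Eichenfield \cite{CSE20} hold the coupling at its maximum until the reflection can be cancelled, and some probability is lost in this first stage.

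The closest work to ours is that of Wong and Jiang \cite{WJ25}, who recover this probability by sending the reflected field back to the device. On each of the two passes they cancel the reflection when possible and saturate the coupling otherwise, a rule obtained by maximizing the instantaneous absorption rate. They find perfect capture of finite pulses when $\kappa\ge(2\log2)\sup|\xi|^2$, and of the pulse $\sqrt c\,e^{-ct/2}$ when $\kappa/c$ exceeds approximately $1.2834$. The coupling rate thus still has to be comparable to the peak photon flux. They list multimode extensions as future work. Two-pass interference has also been used to enhance ensemble memories \cite{Bur24}, and emitters with several delayed coupling points are studied under the name of giant atoms \cite{DCZL22,XG23,Die26}.

In this paper we remove the threshold on $\kappa$ and determine how many passes this costs. First, we prove that the rule of \cite{WJ25}, applied on every pass, is globally optimal among passive devices of any dimension. This holds for any number of passes, any wavepacket, any delays and any losses in the lines, even when passes overlap in time. Second, for equally spaced lossless passes, we show that finitely many passes give perfect capture exactly when $\xi$ is bounded, whatever the coupling bound and the delay. The least number $N$ of passes then satisfies
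\begin{equation*}
\lim_{\kappa\to0}\sqrt\kappa\,N=\int_0^{\|\xi\|_\infty}\Big(1-\int_0^\infty(|\xi(s)|-\lambda)_+^2\,ds\Big)^{-1/2}d\lambda .
\end{equation*}
Third, for lossless passes that do not overlap, we extend perfect capture from one known wavepacket to an unknown wavepacket in a known finite-dimensional space of bounded pulses. The scaling $\kappa^{-1/2}$ comes from coherent addition of amplitudes. It is analogous to that of Grover's algorithm and its lower bounds \cite{Gro97,Zal99}, with the shape of $\xi$ playing a role like that of a prior distribution in search \cite{HZS20}. No result on quantum search is used below.

Section \ref{sec:prelim} sets up the model. Section \ref{sec:main} states the three theorems, proves them, and discusses examples and imperfections. Section \ref{sec:conclu} concludes. The Appendix gives a lower bound for devices that are not passive.

\section{Preliminaries}
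\label{sec:prelim}

\noindent\textbf{Notation.} We write $\imath=\sqrt{-1}$ and $z_+=\max\{z,0\}$. A star denotes an adjoint or a complex conjugate, and $\log$ is the natural logarithm. Hilbert space and operator norms are written $\|\cdot\|$, and $L^p$ norms $\|\cdot\|_p$. A \emph{wavepacket} is a function $\xi\in L^2(\mathbb R_+;\mathbb C)$ with $\|\xi\|_2=1$, extended by zero to negative times. The corresponding single photon state is $|1_\xi\rangle$, and the vacuum is $|\Omega\rangle$. Relations between measurable functions hold almost everywhere.

\subsection{Passive devices driven by a single photon}

A \emph{passive device} starts in its ground state $|0\rangle$, and its dynamics conserves the total number of excitations of device and field. A single photon can then populate only $|0\rangle$ and the one-excitation space $\mathcal K$, which may be any separable Hilbert space. The Hamiltonian vanishes on $|0\rangle$ and acts on $\mathcal K$ as a bounded self-adjoint operator $H(t)$, measurable in $t$ and with locally integrable norm. The coupling operator is $L(t)=|0\rangle\langle\ell(t)|$ with $\ell(t)\in\mathcal K$. The excited amplitude $x(t)\in\mathcal K$ and the incoming and outgoing photon amplitudes $v,u$ obey the input-output equations \cite{GC85,YJ14}
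\[
\dot x=-\imath Hx-\ell\big(v+\tfrac12\ell^*x\big),\qquad u=v+\ell^*x .
\]
The qubit of \cite{NJY16} is the case $\mathcal K=\mathbb C$, $H=0$, $\ell^*=\gamma$, so that $L=\gamma\sigma_-$.

\subsection{Devices that meet the field several times}

Let the field travel through $m$ couplers of the same device, with delays $0=\tau_1<\dots<\tau_m$. The slice of field that reaches the first coupler at time $s\in\mathbb R$ reaches the $j$-th at time $s+\tau_j$. Its amplitudes just before and after that coupler are $v_j(s)$ and $u_j(s)$. The line from coupler $j$ to coupler $j+1$ has amplitude transmission $a_j\in[0,1]$, and propagation phases are absorbed into the couplings. Then
\begin{gather}
v_1=\xi,\qquad u_j(s)=v_j(s)+\ell_j(s+\tau_j)^*x(s+\tau_j),\qquad v_{j+1}=a_ju_j, \label{eq:io}\\
\dot x(t)=-\imath H(t)x(t)-\sum_{j=1}^m\ell_j(t)\Big(v_j(t-\tau_j)+\tfrac12\ell_j(t)^*x(t)\Big), \label{eq:dyn}
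\end{gather}
with $x(t)=0$ for $t\le0$. For $m=2$, $a_1=1$ and $\mathcal K=\mathbb C$ this is the model of \cite{WJ25}. Given bounds $\kappa_j>0$, the device is \emph{admissible} if each $\ell_j$ is measurable and $\|\ell_j(t)\|^2\le\kappa_j$. It \emph{captures $\xi$ perfectly} if $\|x(t)\|\to1$ as $t\to\infty$. The lines are \emph{lossless} if all $a_j=1$.

The right side of \eqref{eq:dyn} depends only on the values of $x$ up to time $t$, and it is Lipschitz in them for the supremum norm, with a locally integrable constant. Picard iteration and Gronwall's inequality therefore give a unique locally absolutely continuous solution.

Equations \eqref{eq:io} and \eqref{eq:dyn} imply
\[
\frac{d}{dt}\|x(t)\|^2=\sum_{j=1}^m\big(|v_j(t-\tau_j)|^2-|u_j(t-\tau_j)|^2\big).
\]
For $s\le t$ let $J=J(t,s)$ be the largest $j$ with $s+\tau_j\le t$. Integrating, and collecting the terms that belong to the same slice, gives the balance
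\begin{equation}
\|x(t)\|^2=\int_{-\infty}^t\Big(|\xi(s)|^2-\sum_{j<J}(1-a_j^2)|u_j(s)|^2-|u_J(s)|^2\Big)ds. \label{eq:balance}
\end{equation}
In particular, $\|x(t)\|\le1$.

\section{A tunable single photon absorber with bounded couplings and several passes}
\label{sec:main}

We first describe the absorber. For a continuous function $y:\mathbb R\to\mathbb R_+$, define recursively
\begin{equation}
p_1[y]=|\xi|,\quad r_j[y](s)=\big(p_j[y](s)-\sqrt{\kappa_j}\,y(s+\tau_j)\big)_+,\quad p_{j+1}[y]=a_jr_j[y]. \label{eq:pr}
\end{equation}
Let $b$ vanish for $t\le0$ and solve, for $t>0$, the scalar delay equation
\begin{equation}
\dot b(t)=\sum_{j=1}^m\ \max_{0\le g\le\sqrt{\kappa_j}}\Big(g\,p_j[b](t-\tau_j)-\tfrac12g^2b(t)\Big). \label{eq:b}
\end{equation}
On nonnegative functions the right side lies between $0$ and $\sum_j\sqrt{\kappa_j}|\xi(t-\tau_j)|$, and it is uniformly Lipschitz in the values of $b$ up to time $t$. Hence $b$ exists, is unique, and is nondecreasing. The $j$-th maximum is attained at
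\[
g_j(t)=\min\Big\{\sqrt{\kappa_j},\ \frac{p_j[b](t-\tau_j)}{b(t)}\Big\},
\]
where $0/0=0$ and $p/0=\infty$ for $p>0$. For $m\le2$ this is the rule used in \cite{WJ25}. Write $\xi=e^{\imath\phi}|\xi|$ with $\phi$ real and measurable.

\begin{theorem}\label{thm:opt}
Fix a wavepacket $\xi$, a number of passes $m$, and any $\tau_j$, $a_j$, $\kappa_j$ as above.
\begin{enumerate}
\item[(i)] Every admissible passive device satisfies $\|x(t)\|\le b(t)$ for all $t$.
\item[(ii)] The qubit with $H=0$ and couplings $\gamma_j(t)=-e^{\imath\phi(t-\tau_j)}g_j(t)$ is admissible and satisfies $x(t)=b(t)$ for all $t$.
\item[(iii)] With lossless lines, perfect capture is possible if and only if
\begin{equation}
|\xi(s)|\le\sum_{j=1}^m\sqrt{\kappa_j}\,b(s+\tau_j)\quad\text{for almost every }s\ge0. \label{eq:crit}
\end{equation}
\end{enumerate}
\end{theorem}

For the next two theorems the passes are identical, equally spaced and lossless:
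\begin{equation}
\kappa_j=\kappa>0,\qquad\tau_j=(j-1)\tau\ \text{ with }\tau>0,\qquad a_j=1. \label{eq:equal}
\end{equation}
Let $\eta_m=\lim_{t\to\infty}b(t)^2$ be the optimal capture probability with $m$ passes. Let $N$ be the least $m$ with $\eta_m=1$, and put $N=\infty$ if there is none. Set $M=\|\xi\|_\infty$ and
\begin{equation}
h(\lambda)=\int_0^\infty\Big(|\xi(s)|^2-(|\xi(s)|-\lambda)_+^2\Big)ds,\qquad
\Theta(\lambda)=\int_0^\lambda\frac{d\lambda'}{\sqrt{h(\lambda')}}. \label{eq:h}
\end{equation}
The function $h$ is continuous, concave and nondecreasing on $\mathbb R_+$, with $h(0)=0$ and $h\le1$. Suppose $M<\infty$. Then $h(M)=1$, so $h(\lambda)\ge\min\{1,\lambda/M\}$, and $\Theta$ is an increasing homeomorphism of $\mathbb R_+$. For $\lambda\le M$ we have $(|\xi|-\lambda)_+\le(1-\lambda/M)|\xi|$, and hence $h(\lambda)\ge1-(1-\lambda/M)^2$. It follows that
\begin{equation}
M\le\Theta(M)\le\tfrac\pi2M. \label{eq:range}
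\end{equation}

\begin{theorem}\label{thm:passes}
Assume \eqref{eq:equal}.
\begin{enumerate}
\item[(i)] For every $\kappa>0$ and $\tau>0$, $N$ is finite if and only if $M$ is finite. Moreover, $N\ge M/\sqrt\kappa$.
\item[(ii)] Fix $\tau>0$ and a bounded $\xi$. Then $\sqrt\kappa\,N\to\Theta(M)$ as $\kappa\to0$. If $\kappa\to0$ and $m\sqrt\kappa\to\alpha\in(0,\infty)$, then $\eta_m\to h(\Theta^{-1}(\alpha))$.
\item[(iii)] If $\xi$ is bounded and vanishes outside $[0,\tau]$, and $\kappa\le M^2$, then
\[
\Big|N-\frac{\Theta(M)}{\sqrt\kappa}\Big|\le\log\frac M{\sqrt\kappa}+4 .
\]
\end{enumerate}
\end{theorem}

Note that the limits in (ii) do not depend on the delay, even when it is much shorter than the pulse.

Like \eqref{eq:njy}, the couplings above are tailored to one wavepacket. Now let $V\subset L^2([0,\tau];\mathbb C)$ be a subspace with orthonormal basis $\xi_1,\dots,\xi_n$, and put
\[
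M_V=\operatorname*{ess\,sup}_s\Big(\sum_{i=1}^n|\xi_i(s)|^2\Big)^{1/2}.
\]
Let $N_V$ be the least $m$ for which one admissible passive device, with one choice of modulations, captures every wavepacket in $V$ perfectly.

\begin{theorem}\label{thm:space}
Assume \eqref{eq:equal} and $\kappa\le M_V^2<\infty$. Then
\[
\frac{M_V}{\sqrt\kappa}\le N_V\le\frac\pi2\,\frac{M_V}{\sqrt\kappa}+\log\frac{nM_V}{\sqrt\kappa}+4 .
\]
The upper bound is achieved with $\mathcal K=\mathbb C^n$, $H=0$, and only one coupler switched on at any time.
\end{theorem}

We prove the three theorems in the next three subsections.

\subsection{Determining the optimal couplings by comparison}

Absorbing as fast as possible is not obviously optimal, since light that is reflected now, or emitted on purpose, returns later. We handle this by comparing the integrated balance \eqref{eq:balance} instead of the instantaneous rates.

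\begin{proof}[Proof of Theorem \ref{thm:opt}]
For continuous $y\ge0$ and $t\ge0$ put
\[
F[y](t)=\int_0^t\Big(|\xi(s)|^2-\sum_{j<J}(1-a_j^2)\,r_j[y](s)^2-r_J[y](s)^2\Big)ds ,
\]
with $J=J(t,s)$. For $j\le J$, the number $r_j[y](s)$ involves only values of $y$ on $[0,t]$, and it is a nonincreasing function of those values. Therefore
\begin{equation}
y\le\tilde y\ \text{ on }[0,t]\quad\Longrightarrow\quad F[y](t)\le F[\tilde y](t). \label{eq:mono}
\end{equation}

Take an admissible device and let $y=\|x\|$. By \eqref{eq:io},
\[
|u_j(s)|\ge\big(|v_j(s)|-\sqrt{\kappa_j}\,y(s+\tau_j)\big)_+ ,
\]
so $|u_j|\ge r_j[y]$ by induction on $j$. The slices $s<0$ contribute a nonpositive amount to \eqref{eq:balance}. Thus
\begin{equation}
y(t)^2\le F[y](t). \label{eq:sub}
\end{equation}

For $\varepsilon\ge0$ let $b_\varepsilon$ solve \eqref{eq:b} with $b_\varepsilon(t)=\varepsilon$ for $t\le0$. By Gronwall's inequality, $b_\varepsilon\to b_0=b$ uniformly on bounded intervals as $\varepsilon\to0$. For $p,\beta\ge0$, completing the square gives
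\[
2\beta\max_{0\le g\le\sqrt{\kappa_j}}\big(gp-\tfrac12g^2\beta\big)=p^2-(p-\sqrt{\kappa_j}\,\beta)_+^2 .
\]
So the derivative of $b_\varepsilon^2$ at $t$ is $\sum_j(p_j[b_\varepsilon]^2-r_j[b_\varepsilon]^2)(t-\tau_j)$. Integrating as in \eqref{eq:balance}, we obtain
\begin{equation}
b_\varepsilon(t)^2=\varepsilon^2+F[b_\varepsilon](t). \label{eq:super}
\end{equation}

Let $\varepsilon>0$, so that $y(0)<b_\varepsilon(0)$. If there were a first time $t$ with $y(t)=b_\varepsilon(t)$, then \eqref{eq:mono}--\eqref{eq:super} would give
\[
y(t)^2\le F[y](t)\le F[b_\varepsilon](t)=b_\varepsilon(t)^2-\varepsilon^2,
\]
a contradiction. Hence $y<b_\varepsilon$ everywhere, and letting $\varepsilon\to0$ proves (i).

For (ii), note that $g_j(t)b(t)=\min\{\sqrt{\kappa_j}\,b(t),\,p_j[b](t-\tau_j)\}$. With $\ell_j^*=\gamma_j$, the functions
\[
x=b,\qquad v_j=e^{\imath\phi}p_j[b],\qquad u_j=e^{\imath\phi}r_j[b]
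\]
therefore satisfy \eqref{eq:io}, and they turn \eqref{eq:dyn} into \eqref{eq:b}. By uniqueness they are the solution.

For lossless lines, \eqref{eq:super} with $\varepsilon=0$ reads
\begin{equation}
\begin{gathered}
b(t)^2=\int_0^\infty\Big(|\xi(s)|^2-\big(|\xi(s)|-\Lambda(t,s)\big)_+^2\Big)ds,\\
\text{where}\quad\Lambda(t,s)=\sum_{j:\,s+\tau_j\le t}\sqrt{\kappa_j}\,b(s+\tau_j).
\end{gathered}\label{eq:Lambda}
\end{equation}
By monotone convergence this also holds for $t=\infty$. The integral then equals $1$ if and only if $|\xi(s)|\le\Lambda(\infty,s)$ almost everywhere. Together with (i) and (ii), this proves (iii).
\end{proof}

\subsection{Determining the number of passes}

We now assume \eqref{eq:equal}. The idea is to enclose $\Lambda$ between an implicit and a delayed explicit Euler scheme for the equation $\lambda'=\sqrt{h(\lambda)}$, whose positive solution from $\lambda(0)=0$ is $\Theta^{-1}$.

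Suppose that $M<\infty$ and $R:=M/\sqrt\kappa\ge1$. Fix $m$ and put
\[
B_j=b(j\tau),\qquad\mu_j=\sqrt\kappa\,(B_0+B_1+\dots+B_j)\qquad(j\ge0),
\]
so that $B_0=\mu_0=0$. Let $k\ge1$ be an integer with $w_k:=\int_0^{k\tau}|\xi|^2>0$. Define $h_k$ and $\Theta_k$ as in \eqref{eq:h}, with the integral over $s$ restricted to $[0,k\tau]$. Then $h_k$ is concave and nondecreasing, and
\begin{equation}
w_k\min\{1,\lambda/M\}\le h_k(\lambda)\le w_k. \label{eq:hk}
\end{equation}

If $i\tau<s<(i+1)\tau$, then $B_l\le b(s+l\tau)\le B_{i+l+1}$ for every $l\ge0$, because $b$ is nondecreasing. The sum $\Lambda(j\tau,s)$ contains the terms with $0\le l\le\min\{j-i,m\}-1$. Hence $\Lambda(j\tau,s)\le\mu_j$. Also, $\Lambda(j\tau,s)\ge\mu_{j-k}$ if $s<k\tau$ and $k\le j\le m$. Inserting these bounds in \eqref{eq:Lambda} gives
\begin{equation}
B_j^2\le h(\mu_j)\quad(j\ge1),\qquad B_j^2\ge h_k(\mu_{j-k})\quad(k\le j\le m). \label{eq:euler}
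\end{equation}
Summing over all $0\le l\le m-1$ instead, we get
\begin{equation}
\Lambda(\infty,s)\ge\mu_{m-1}\quad(s\ge0),\qquad\Lambda(\infty,s)\le\mu_{m+k-1}\quad(0\le s\le k\tau). \label{eq:total}
\end{equation}

\begin{lemma}\label{lem:upper}
For all $j\ge1$, $\ \Theta(\mu_j)\le\sqrt\kappa\,(j+1+\log R)$.
\end{lemma}

\begin{proof}
The function $q=\sqrt h$ is continuous, concave, nondecreasing and at most $1$. Let $\nu_0=0$, and let $\nu_j$ be the largest $\lambda\ge0$ with $\lambda-\sqrt\kappa\,q(\lambda)\le\nu_{j-1}$. Write $q_j=q(\nu_j)$. By continuity,
\[
\nu_j-\nu_{j-1}=\sqrt\kappa\,q_j .
\]
By \eqref{eq:euler}, $\mu_j-\sqrt\kappa\,q(\mu_j)\le\mu_{j-1}$, so $\mu_j\le\nu_j$ by induction. Since $q(\kappa/M)\ge1/R$ and $\sqrt\kappa/R=\kappa/M$, we have $\nu_1\ge\kappa/M$ and $q_1\ge1/R$.

On $[0,\nu_1]$, concavity gives $h(\lambda)\ge q_1^2\lambda/\nu_1$. Hence $\Theta(\nu_1)\le2\nu_1/q_1=2\sqrt\kappa$. For $j\ge2$, bound $q$ from below on $[\nu_{j-1},\nu_j]$ by its chord. With $z=\log(q_j/q_{j-1})\ge0$ this gives
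\[
\Theta(\nu_j)-\Theta(\nu_{j-1})\le\frac{\sqrt\kappa\,q_j\,z}{q_j-q_{j-1}}=\sqrt\kappa\Big(z+\frac z{e^z-1}\Big)\le\sqrt\kappa\,(z+1).
\]
The final bound also holds when $z=0$, since $q$ is then constant on the interval. Summing, $\Theta(\nu_j)\le\sqrt\kappa\,(j+1+\log(q_j/q_1))$, and $q_j/q_1\le R$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $D_k=2k+k\log(2R/\sqrt{3w_k})$. Then $\Theta_k(\mu_{m-1})\ge\sqrt\kappa\,(m-D_k)$.
\end{lemma}

\begin{proof}
We may assume $m>2k$, since otherwise the right side is negative. We first bound $B_k$ from below. The qubit with $H=0$, $\gamma_1=-\xi/R$ and all other couplings zero is admissible. It obeys $\dot x=|\xi|^2(1/R-x/(2R^2))$. By Theorem \ref{thm:opt}(i),
\[
B_k\ge x(k\tau)=2R\big(1-e^{-w_k/(2R^2)}\big)\ge\frac{3w_k}{4R},
\]
where we used $1-e^{-z}\ge3z/4$ for $0\le z\le1/2$. Thus $\mu_k/M\ge3w_k/(4R^2)$, and \eqref{eq:hk} gives $h_k(\mu_k)\ge3w_k^2/(4R^2)$.

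For $j\ge k$ put $z_j=\frac12\log h_k(\mu_j)$. This sequence is nondecreasing, and $z_j-z_k\le\log(2R/\sqrt{3w_k})$. For $2k\le j\le m-1$, \eqref{eq:euler} gives
\[
\Theta_k(\mu_j)-\Theta_k(\mu_{j-1})\ge\frac{\sqrt\kappa\,B_j}{\sqrt{h_k(\mu_j)}}\ge\sqrt\kappa\,e^{-(z_j-z_{j-k})}\ge\sqrt\kappa\,\big(1-(z_j-z_{j-k})\big).
\]
Add these $m-2k$ inequalities. Each increment $z_i-z_{i-1}$ with $k<i\le m-1$ occurs in at most $k$ of the differences $z_j-z_{j-k}$. These differences therefore sum to at most $k(z_{m-1}-z_k)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:passes}]
Since $b\le1$, condition \eqref{eq:crit} implies $M\le m\sqrt\kappa$. So $N\ge M/\sqrt\kappa$ always, and $N=\infty$ if $M=\infty$.

Let $M<\infty$ and $\kappa\le M^2$. If $m\ge\Theta_k(M)/\sqrt\kappa+D_k$, then $\mu_{m-1}\ge M$ by Lemma \ref{lem:lower}, and \eqref{eq:crit} holds by \eqref{eq:total}. Hence $N$ is finite. It is then also finite for $\kappa>M^2$, because increasing $\kappa$ enlarges the class of admissible devices. This proves (i).

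Let $M_k$ be the essential supremum of $|\xi|$ on $[0,k\tau]$. For $m=N$, \eqref{eq:crit} and \eqref{eq:total} give $M_k\le\mu_{N+k-1}$. Applying Lemma \ref{lem:upper}, and recalling the previous paragraph, we obtain for $\kappa\le M^2$
\begin{equation}
\frac{\Theta(M_k)}{\sqrt\kappa}-k-\log R\ \le\ N\ \le\ \frac{\Theta_k(M)}{\sqrt\kappa}+D_k+1. \label{eq:two}
\end{equation}
In the setting of (iii), take $k=1$. Then $M_1=M$, $\Theta_1=\Theta$, $w_1=1$, and $D_1+1=3+\log(2R/\sqrt3)\le4+\log R$. This proves (iii).

For (ii), fix $k$ and let $\kappa\to0$. Both $\sqrt\kappa\log R$ and $\sqrt\kappa\,D_k$ tend to $0$. By \eqref{eq:two}, all limit points of $\sqrt\kappa\,N$ lie in $[\Theta(M_k),\Theta_k(M)]$. As $k\to\infty$ we have $M_k\uparrow M$ and $h_k\uparrow h$, so $\Theta_k\downarrow\Theta$ pointwise by dominated convergence. This gives the first limit.

For the second, \eqref{eq:Lambda} and \eqref{eq:total} give
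\[
h(\mu_{m-1})\le\eta_m\le h(\mu_{m+k-1})+1-w_k .
\]
If $m\sqrt\kappa\to\alpha$, the two lemmas place all limit points of $\eta_m$ between $h(\Theta_k^{-1}(\alpha))$ and $h(\Theta^{-1}(\alpha))+1-w_k$. The increasing homeomorphisms $\Theta_k$ converge pointwise to the increasing homeomorphism $\Theta$, so $\Theta_k^{-1}(\alpha)\to\Theta^{-1}(\alpha)$. Since $w_k\to1$, letting $k\to\infty$ completes the proof.
\end{proof}

\subsection{Capturing a whole space of wavepackets}

A single modulation cannot in general follow the rule of Theorem \ref{thm:opt} for all $\xi\in V$ at once. Instead, we use the first pass to store a small part of every wavepacket in $V$. Each later pass then multiplies the remaining field by a scalar.

\begin{proof}[Proof of Theorem \ref{thm:space}]
Let $E(s)=(\xi_1(s),\dots,\xi_n(s))$, a row vector. Then $\int_0^\tau E^*E\,ds=I$ and $\int_0^\tau\|E\|^2ds=n$. The wavepackets in $V$ are the functions $Ee$ with $e\in\mathbb C^n$ a unit vector. If $m$ passes suffice, Theorem \ref{thm:passes}(i) gives $|E(s)e|\le m\sqrt\kappa$ almost everywhere, for each $e$. Using a countable dense set of unit vectors, we get $M_V\le m\sqrt\kappa$. This is the lower bound.

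For the upper bound put $R=M_V/\sqrt\kappa\ge1$. Take $\mathcal K=\mathbb C^n$ and $H=0$, and let $\ell_j$ vanish outside $[(j-1)\tau,j\tau)$. Then only the slices $s\in[0,\tau]$ are ever populated. By linearity, the input $Ee$ produces $x=Xe$ and $u_j=E_je$, for an $n\times n$ matrix $X(t)$ and row vectors $E_j(s)$. The balance \eqref{eq:balance} becomes
\begin{equation}
X(j\tau)^*X(j\tau)+\int_0^\tau E_j^*E_j\,ds=I. \label{eq:matrix}
\end{equation}

\emph{The first pass.} Let $\varepsilon=1/(nR)$ and $\ell_1=-\varepsilon E^*$, which is admissible. With $Y=I-\varepsilon X/2$, equation \eqref{eq:dyn} gives
\[
\dot X=\varepsilon E^*EY,\qquad\dot Y=-\tfrac12\varepsilon^2E^*EY,\qquad Y(0)=I .
\]
Since $E^*E\ge0$, we have $\|Y\|\le1$. Hence $\|Y(t)-I\|\le\frac12\varepsilon^2G(t)$, where $G(t)=\int_0^t\|E\|^2\le n$. Consequently,
\[
\|X(\tau)-\varepsilon I\|=\varepsilon\Big\|\int_0^\tau E^*E(Y-I)\,dt\Big\|\le\frac{\varepsilon^3}2\int_0^\tau\dot GG\,dt=\frac{\varepsilon^3n^2}4\le\frac\varepsilon4 .
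\]
So $X(\tau)^*X(\tau)\ge\delta^2I$ with $\delta=3\varepsilon/4$. Also $E_1=E(I-\varepsilon X)$, and $\|\varepsilon X\|=2\|Y-I\|\le\varepsilon^2n\le1/R$. Using \eqref{eq:matrix}, we conclude that
\begin{equation}
\int_0^\tau E_1^*E_1\,ds\le(1-\delta^2)I,\qquad\|E_1(s)\|\le\sqrt\kappa\,(R+1). \label{eq:seed}
\end{equation}

\emph{The later passes.} Put $\omega(\rho)=\sqrt{1-(1-\delta^2)\rho^2}$ for $0\le\rho\le1$, and define
\[
\rho_1=1,\qquad\rho_j=\Big(\rho_{j-1}-\frac{\omega(\rho_{j-1})}{R+1}\Big)_+ .
\]
We show by induction that admissible couplings can produce $E_j=\rho_jE_1$. Let $j\ge2$ and suppose $E_{j-1}=\rho_{j-1}E_1$. By \eqref{eq:matrix} and \eqref{eq:seed}, $X^*X\ge\omega(\rho_{j-1})^2I$ at time $(j-1)\tau$. For $t=(j-1)\tau+s$ with $0\le s\le\tau$, continue $X$ by solving
\[
\dot X(t)=\tfrac12(\rho_{j-1}^2-\rho_j^2)\,(X(t)^*)^{-1}E_1(s)^*E_1(s).
\]
Along the solution, $\frac d{dt}(X^*X)=(\rho_{j-1}^2-\rho_j^2)E_1^*E_1\ge0$. Thus $X$ stays bounded and $\|X^{-1}\|\le1/\omega(\rho_{j-1})$, so the solution exists throughout the pass. Define
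\[
\ell_j(t)^*=-(\rho_{j-1}-\rho_j)\,E_1(s)X(t)^{-1}.
\]
By \eqref{eq:seed} and the definition of $\rho_j$, $\|\ell_j\|\le\sqrt\kappa$. Substitution shows that
\[
\dot X=-\ell_j\big(E_{j-1}+\tfrac12\ell_j^*X\big),\qquad E_{j-1}+\ell_j^*X=\rho_jE_1 .
\]
These are \eqref{eq:dyn} and \eqref{eq:io} with $E_j=\rho_jE_1$, which completes the induction.

\emph{The count.} Since $\omega\ge\delta$, there is a first index $m\ge2$ with $\rho_m=0$. By \eqref{eq:matrix}, $X(m\tau)$ is unitary, so $m$ passes capture all of $V$ perfectly. The function $\omega$ is decreasing, so for $2\le j\le m-1$,
\[
(R+1)\int_{\rho_j}^{\rho_{j-1}}\frac{d\rho}{\omega(\rho)}\ge\frac{\omega(\rho_{j-1})}{\omega(\rho_j)}\ge1-\log\frac{\omega(\rho_j)}{\omega(\rho_{j-1})}.
\]
Sum these inequalities, using $\omega(\rho_1)=\delta$ and $\sqrt{1-\rho^2}\le\omega(\rho)\le1$. The result is $\frac\pi2(R+1)\ge m-2-\log(1/\delta)$. Since $1/\delta=4nR/3$ and $2+\frac\pi2+\log\frac43<4$, the upper bound follows.
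\end{proof}

\subsection{Examples and effect of imperfections}

For the rectangular wavepacket $\xi=T^{-1/2}$ on $[0,T]$, we have $h(\lambda)=1-(1-\lambda\sqrt T)_+^2$. Hence $\Theta(M)=\pi/(2\sqrt T)$, and the upper bound in \eqref{eq:range} is attained. The limiting capture probability in Theorem \ref{thm:passes}(ii) is $\sin^2(\alpha\sqrt T)$ for $\alpha\sqrt T\le\pi/2$, and $1$ beyond. For instance, if $\kappa T=10^{-4}$ and $\tau\ge T$, Theorem \ref{thm:passes}(iii) gives $149\le N\le165$. By comparison, two-pass capture of this pulse in \cite{WJ25} requires $\kappa T\ge2\log2$.

For $\xi(t)=\sqrt c\,e^{-ct/2}$, the best truncation of \eqref{eq:njy} reported in \cite{NJY16} has peak rate $c/(e^{0.01}-1)\approx99.5c$ and capture probability $0.9957$. For this wavepacket, direct integration gives $h(\sqrt c\,z)=4z-3z^2+2z^2\log z$ for $0<z\le1$. Perfect capture is possible for every $\kappa>0$ and $\tau>0$, and
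\[
\lim_{\kappa\to0}\sqrt{\kappa/c}\;N=\int_0^1\frac{dz}{\sqrt{4z-3z^2+2z^2\log z}},
\]
which is approximately $1.33$ by numerical quadrature.

If $V$ is spanned by $n$ distinct Fourier modes of $[0,\tau]$, then $M_V=\sqrt{n/\tau}$. At fixed $\kappa$ and $\tau$, Theorem \ref{thm:space} shows that the number of passes grows only as $\sqrt n$.

Both the recycling and the absence of loss in the first line are needed for exact capture. Suppose that $m=1$ or $a_1<1$, and that $b(t)\to1$. Then \eqref{eq:super} forces $r_1[b]=0$. Hence $b(t)^2=\int_0^t|\xi|^2$ and $|\xi|^2\le\kappa_1b^2$, and Gronwall's inequality gives $b=0$, a contradiction. With lossy lines, Theorem \ref{thm:opt} still gives the exact optimum and the couplings that attain it. We have not treated loss inside the device or limits on how fast the couplings can be switched.

\section{Conclusion}
\label{sec:conclu}

We have found the optimal passive absorber with bounded couplings for any number of passes, and it is a single qubit. With lossless, equally spaced passes, it captures every bounded wavepacket perfectly at any positive coupling bound, so the singularity in \eqref{eq:njy} can be traded for finitely many passes. At weak coupling, the least number of passes is asymptotic to $\Theta(\|\xi\|_\infty)/\sqrt\kappa$. For a finite-dimensional space of bounded pulses that fit within one delay, we have determined this number up to an asymptotic factor $\pi/2$. The exact constant for a general space remains open.

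\appendix
\section*{Appendix: A lower bound for devices that are not passive}

For passes that do not overlap, the bound $m\ge M/\sqrt\kappa$ also holds for devices that are nonlinear, driven or initially excited. Let $\mathfrak h$ be the separable Hilbert space of the device, and let $\mathfrak F$ be the boson Fock space over $L^2([0,\tau];\mathbb C)$, with annihilation process $A(t)$. Pass $j$ acts on $\mathfrak h\otimes\mathfrak F$ as the unitary $U_j=U_j(\tau)$, where \cite{HP84}
\[
dU_j(t)=\Big(-\big(\imath H_j+\tfrac12L_j^*L_j\big)dt+L_j\,dA^*-L_j^*\,dA\Big)U_j(t),\qquad U_j(0)=I.
\]
Here $H_j(t)=H_j(t)^*$ and $L_j(t)$ are arbitrary measurable, uniformly bounded operators on $\mathfrak h$, with $\|L_j(t)\|^2\le\kappa$.

\begin{proposition}
Let $\xi$ be a wavepacket supported in $[0,\tau]$, and let $W=U_m\cdots U_1$. If $W(\psi\otimes|1_\xi\rangle)=\chi\otimes|\Omega\rangle$ for some unit vectors $\psi,\chi\in\mathfrak h$, then $\|\xi\|_\infty\le m\sqrt\kappa$.
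\end{proposition}

\begin{proof}
For bounded measurable $f$, let $A(f)=\int_0^\tau f^*dA$ be the closed annihilation operator. The input-output relation \cite{GC85,GJ09} states that
\[
U_j^*A(f)U_j=A(f)+\int_0^\tau f(t)^*\,U_j(t)^*L_j(t)U_j(t)\,dt .
\]
The last term is a bounded operator of norm at most $\sqrt\kappa\,\|f\|_1$. Iterating, $W^*A(f)W=A(f)+C$ with $\|C\|\le m\sqrt\kappa\,\|f\|_1$. Apply both sides to $\psi\otimes|1_\xi\rangle$. The left side gives zero, because $A(f)|\Omega\rangle=0$. On the right, $A(f)|1_\xi\rangle=(\int f^*\xi)|\Omega\rangle$. Hence $|\int f^*\xi|\le m\sqrt\kappa\,\|f\|_1$ for all such $f$, and the claim follows by duality.
\end{proof}

By \eqref{eq:range} and Theorems \ref{thm:passes} and \ref{thm:space}, such devices can reduce the number of passes needed to empty the field by at most a factor $\pi/2+o(1)$ as $\kappa\to0$.

\end{document}
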